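# The Limits of Relaxing Adjacency Tests with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn a causal graph by testing, one must decide whether some subset of $M$ variables makes a given pair conditionally independent. The Differentiable Adjacency Test (DAT) of Amin and Wilson (2024) relaxes this search by mixing each variable with noise. The relaxation is known to be exact when the noise has thick enough tails relative to the data. Here we show how far this guarantee can be strengthened. Call a noise density regular if it is positive, even, and nonincreasing away from zero. For every regular noise and every $\epsilon>0$, we build faithful binary models on complete graphs whose DAT objective is at least $1/25$ at all $2^M$ corners of the parameter cube, but $e^{-\Omega(M)}$ throughout $[\epsilon,1-\epsilon]^M$. For binary data and regular long-tailed noise, the worst-case loss is exactly of exponential order. Among all channels on a finite alphabet, applied independently to each variable, only erasure avoids such a loss. We also show that every noise density, at every noise level, creates an exact spurious independence in some faithful model of three variables. For regular subexponential noise we find the threshold: such failures are impossible when the data have density $o(f)$, where $f$ is the density of the added noise, and they occur at $O(f)$.

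## 1. Introduction

Testing-based methods for causal discovery remove the edge between $X$ and $Y$ when they find a set of other variables that renders the two independent (Spirtes et al., 1993). With $M$ candidate variables there are $2^M$ sets to try. Amin and Wilson (2024) replace this search with a continuous one. Their test, DAT, blends each candidate with noise and tunes the $M$ blending weights by gradient descent. The corners of the cube of weights are the original conditioning sets, and the optimizer moves through the interior.

A relaxation of this kind is reliable only if the interior does not invent independences that the corners lack. Amin and Wilson prove that it does not, provided the noise has sufficiently thicker tails than the data. Their theorem leaves two gaps. First, it concerns exact zeros of the objective, whereas the algorithm compares the objective with a positive threshold. One would like strong dependence at every corner to imply detectable dependence inside. Second, the noise must be matched to the data. One would like a single noise that always works.

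Here we show that neither gap can be closed in general with their noise. We build binary models in which every conditioning set leaves a constant amount of dependence, while the objective is exponentially small at every point bounded away from the faces of the cube. These models satisfy the hypotheses of the equivalence theorem. Changing the noise helps in exactly one way: a channel on a finite alphabet avoids exponential loss if and only if it either reveals its input or erases it. We then show that every noise density produces an exact false independence on some data. For a class of thick-tailed densities that includes the one DAT uses, we locate the tail thickness at which this begins.

## 2. Related work

The closest work is that of Amin and Wilson (2024). Besides their equivalence theorem, they give a Gaussian model on which Gaussian noise fails, and they conjecture that generic noise avoids such failures. Our Theorem 5.1 rules out the reading of this conjecture in which one noise serves all data. It does not address the reading in which the data distribution is fixed first.

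Conditioning on noisy variables is also studied as measurement error. Blom et al. (2018) note that a dependent pair can be independent given a noisy measurement only if faithfulness fails in the graph that includes the measurement. We construct such failures for any prescribed noise while keeping the original variables faithful. That degrading a conditioning variable can remove dependence is the basis of intrinsic information (Maurer and Wolf, 1999). There the channel is chosen to fit the distribution, while here it is fixed in advance.

The information that a memoryless channel carries about one target is bounded by that carried by a suitable random subset of the inputs (Samorodnitsky, 2016; Polyanskiy and Wu, 2017). We study the dependence that remains between two targets. Our construction borrows superposition coding (Cover, 1972) and wiretap coding (Wyner, 1975; Csiszár and Körner, 1978). Handling all subsets at once by doubly exponential concentration follows Goldfeld et al. (2016).

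## 3. Background

Let $X,Y$ and $Z=(Z_1,\dots,Z_M)$ have joint law $p$, and write $Z_S=(Z_m)_{m\in S}$. If $p$ is faithful to a directed acyclic graph (DAG), then $X$ and $Y$ are adjacent exactly when no $S$ gives $X\perp Y\mid Z_S$. A law is faithful to a complete DAG when it has no nontrivial conditional independences.

DAT draws independent noise variables $N_m$, which we take to have a common density $f$. For $\psi\in[0,1]^M$ it conditions on the vector $\tilde Z_\psi$ with entries
$$\tilde Z_{\psi,m}=\psi_mZ_m+(1-\psi_m)N_m .$$
It minimizes over $\psi$ the explained variance $L(\tilde Z_\psi)$, where
$$L(W)=E\big(E[X|Y,W]-E[X|W]\big)^2 .$$
The equivalence theorem says that, under a tail assumption, $X\perp Y\mid\tilde Z_\psi$ implies $X\perp Y\mid Z_{\{m:\psi_m=1\}}$.

In our examples $X,Y\in\{\pm1\}$. Then
$$L(W)=E\left[\frac{\mathrm{Cov}(X,Y|W)^2}{\mathrm{Var}(Y|W)}\right],\tag{1}$$
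with $0/0=0$, and $L(W)=0$ exactly when $X\perp Y\mid W$. Every statistic of $X$ is affine in $X$, so adding further statistics to the objective only rescales it.

**Definition 3.1.** The *margin* of $p$ is $\Delta(p)=\min_S L(Z_S)$.

**Definition 3.2.** A density $f$ is *regular* if it is even, positive, and nonincreasing on $[0,\infty)$. It is *long-tailed* if $f(x+t)/f(x)\to1$ as $x\to\infty$ for every $t$. It is *subexponential* if it is long-tailed and $(f*f)(x)/f(x)\to2$.

We use "subexponential" in its heavy-tailed sense (Foss et al., 2013). Gaussian and Laplace densities are regular. Student densities and the noise in DAT's experiments are regular and subexponential (Appendix A.7).

## 4. The relaxation loses the margin

In this section we ask whether a large margin keeps the relaxed objective away from zero. In Section 4.1 we show that it does not, and find the order of the loss. In Section 4.2 we identify the channels that avoid it.

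### 4.1. The objective can collapse inside the cube

**Theorem 4.1. (Collapse of the margin)** (Proof in Appendix A.2) *Let $f$ be regular and $0<\epsilon<1/2$. There is $c>0$ such that for all large $M$ there is a law $p$ on $\{\pm1\}^{M+2}$, faithful to a complete DAG and with all variances at least $1/2$, for which*
$$\min_{S}L(Z_S)\ge\frac1{25}\qquad\text{and}\qquad\sup_{\psi\in[\epsilon,1-\epsilon]^M}L(\tilde Z_\psi)\le e^{-cM}.$$

The data are bounded, so with DAT's own noise the equivalence theorem applies and the objective has no zero. Nevertheless, for any fixed threshold and large $M$, every point of the inner cube reports that $X$ and $Y$ are not adjacent. This happens with infinite data and exact regressions.

The inner cube is the region that the optimizer explores. The reported implementation updates the logits of $\psi$ for $10^4$ Adam steps, with rate $3\times10^{-4}$ and equal decay parameters. With equal decay parameters, no step changes a logit by more than the rate. A run started at the centre therefore stays in $[0.04,0.96]^M$. Standardizing the variables only changes $\epsilon$ and the constants.

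To build the example we hide two bits in $Z$. A bit $U$ confounds $X$ and $Y$, so dependence remains until $U$ is known. A bit $V$ sets the sign of their residual correlation, so dependence appears once $V$ is known. We encode the bits so that every noisy view in the inner cube reveals $U$ and hides $V$, while no subset can do both.

For binary data and thick-tailed noise the loss is never worse than exponential.

**Proposition 4.2. (The order is tight)** (Proof in Appendix A.3) *Let $f$ be regular and long-tailed, and let $0<\epsilon<1/2$. There is $C$ such that, for every $M\ge1$, every $p$ on $\{\pm1\}^{M+2}$ and every $\psi\in[\epsilon,1-\epsilon]^M$,*
$$L(\tilde Z_\psi)\ge e^{-CM}\,\mathrm{Var}(Y)\,\Delta(p).$$

### 4.2. Only erasure keeps the margin

One might hope to repair the relaxation with noise that is not additive. Let $K$ be any channel from a finite alphabet $\mathcal A$ to a standard Borel space. We call $K$ an *erasure channel* if, for a uniform input, the posterior is almost surely either uniform or a point mass. On outputs with uniform posterior all input letters have equal likelihood. Such a channel therefore reveals its input with a probability $\lambda$ that does not depend on the input, and otherwise says nothing.

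**Theorem 4.3. (Dichotomy)** (Proof in Appendix A.4) *Let $X,Y\in\{\pm1\}$ and $Z\in\mathcal A^M$, and let $W$ be obtained by passing each $Z_m$ independently through $K$.*

1. *If $K$ is an erasure channel, then $L(W)\ge\Delta(p)$ for every $M$ and $p$.*
2. *Otherwise there is $c>0$ such that, for all large $M$, some $p$ faithful to a complete DAG has $\Delta(p)\ge1/25$ and $L(W)\le e^{-cM}$.*

The first part is the familiar averaging property of random masks. The second shows that there is nothing in between: no channel has a worst-case loss that grows with $M$ but more slowly than exponentially.

For example, take a regular $f$ and the channel on $\{\pm1\}$ that draws $\psi_m$ uniformly and outputs $(\psi_m,\tilde Z_{\psi,m})$. It is not an erasure channel. Thus the *average* of DAT's objective over the whole cube $[0,1]^M$ can also be exponentially small while the margin is constant.

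## 5. No additive noise is exact for all data

In this section we turn from small values of the objective to exact zeros. In Section 5.1 we build a spurious zero for an arbitrary noise density. In Section 5.2 we show that, for regular subexponential noise, the tails in this example are as thin as possible.

For $0<\psi_m<1$, observing $\tilde Z_{\psi,m}$ is equivalent to observing $Z_m+\sigma_mN_m$, where $\sigma_m=(1-\psi_m)/\psi_m$. We write $f_\sigma$ for the density of $\sigma N$.

### 5.1. A counterexample for every noise

**Theorem 5.1. (No universal noise)** (Proof in Appendix A.5) *Let $f$ be any density, $M=1$ and $0<\psi<1$. There are $X,Y\in\{\pm1\}$ and a real variable $Z$ with a density, faithful to a complete DAG, such that*
$$\mathrm{Cov}(X,Y)\ge\frac1{20},\qquad E\,\mathrm{Cov}(X,Y|Z)\le-\frac1{130},\qquad X\perp Y\mid\tilde Z_\psi .$$
*If $f$ is regular and subexponential, the density of $Z$ can be taken to be $O(f_\sigma)$.*

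The two covariance bounds do not depend on the noise. The first claim needs no smoothness or moments, and it allows the Fourier transform of $f$ to have zeros.

### 5.2. The tail threshold

**Theorem 5.2. (Exactness below the threshold)** (Proof in Appendix A.6) *Let $f$ be regular and subexponential, let $X,Y,Z_1,\dots,Z_M$ be real, and let $\psi\in[0,1]^M$. Assume that for each $m$ with $0<\psi_m<1$,*
$$P(z\le Z_m\le z+1)=o\big(f_{\sigma_m}(z)\big)\quad\text{as }|z|\to\infty .\tag{2}$$
*If $X\perp Y\mid\tilde Z_\psi$, then $X\perp Y\mid Z_{\{m:\psi_m=1\}}$.*

By Theorem 5.1, the $o$ in (2) cannot be replaced by $O$ for any such $f$. Condition (2) involves only one-dimensional marginals. The assumption of Amin and Wilson instead compares joint conditional tails with a product of $M$ noise densities. For Student noise it therefore requires polynomial decay of a degree that grows with $M$, while (2) requires only $o(f)$.

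DAT's noise is a Laplace variable whose large values are raised to the power $1.1$. The next example shows that this modification is needed for exactness, even with bounded data.

**Example 5.3. (Laplace noise fails)** (Proof in Appendix A.7) *Let $f$ be a Laplace density and $0<\psi<1$. For every bounded continuous density $\mu$ there are $X,Y\in\{\pm1\}$ and $Z\sim\mu$, faithful to a complete DAG, with $X\perp Y\mid\tilde Z_\psi$.*

## 6. Conclusion

We have found two limits of the equivalence behind DAT. Its tail assumption can be weakened to a sharp marginal condition for regular subexponential noise, but no noise density removes it. Its conclusion cannot be made quantitative for general data without an exponential loss. On finite alphabets, only erasure channels escape that loss.

These are worst-case results. The models of Section 4 have complete graphs and exponentially long descriptions, and the constant $c$ may be very small. They do not contradict the accuracy reported for DAT on sparse graphs. Future work could ask whether the collapse persists at bounded in-degree. It could also test whether random masks, which keep the margin, can be optimized as well as additive noise.

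## References

- Amin, A. N. and Wilson, A. G. Scalable and flexible causal discovery with an efficient test for adjacency. *ICML*, 2024. arXiv:2406.09177.
- Blom, T., Klimovskaia, A., Magliacane, S., and Mooij, J. M. An upper bound for random measurement error in causal discovery. *UAI*, 2018.
- Cover, T. M. Broadcast channels. *IEEE Trans. Inf. Theory*, 1972.
- Csiszár, I. and Körner, J. Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory*, 1978.
- Foss, S., Korshunov, D., and Zachary, S. *An Introduction to Heavy-Tailed and Subexponential Distributions*. Springer, 2013.
- Goldfeld, Z., Cuff, P., and Permuter, H. H. Semantic-security capacity for wiretap channels of type II. *IEEE Trans. Inf. Theory*, 2016.
- Hayashi, M. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.
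- Maurer, U. and Wolf, S. Unconditionally secure key agreement and the intrinsic conditional information. *IEEE Trans. Inf. Theory*, 1999.
- McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- Meek, C. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- Polyanskiy, Y. and Wu, Y. Strong data-processing inequalities for channels and Bayesian networks. *Convexity and Concentration*, 2017.
- Samorodnitsky, A. On the entropy of a noisy function. *IEEE Trans. Inf. Theory*, 2016.
- Shannon, C. E. Certain results in coding theory for noisy channels. *Information and Control*, 1957.
- Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. Springer, 1993.
- Wyner, A. D. The wire-tap channel. *Bell Syst. Tech. J.*, 1975.

## A. Theory

### A.1. The construction behind Theorems 4.1 and 4.3

Logarithms are natural, $H$ is entropy, and $\mathcal I$ is mutual information. We write $\mathcal I(P,K)$ for the information between input and output of a channel $K$ with input law $P$. When $H(P)>0$, define the *efficiency*
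$$e(K,P)=\mathcal I(P,K)/H(P)\in[0,1].$$
Write $K\preceq K'$ if $K$ can be obtained by randomized post-processing of the output of $K'$.

The idea is that reading a fraction $\lambda$ of the coordinates has efficiency $\lambda$ for every input law. A noisy channel can be efficient for one input law and inefficient for another. We store $U$ using the first law and $V$ using the second.

**Proposition A.1.** *Let $K^-,K^+$ be channels on $\mathcal A$, and suppose $e(K^+,P')<e(K^-,P)$ for some $P,P'$. There is $c>0$ such that for all large $M$ there is a law $p$ on $\{\pm1\}^2\times\mathcal A^M$, faithful to a complete DAG, with these properties.*

1. *$\Delta(p)\ge1/25$.*
2. *$L(W)\le e^{-cM}$ whenever the $W_m$ are obtained independently from the $Z_m$ through channels $K_m$ with $K^-\preceq K_m\preceq K^+$.*
3. *$|E[X|Z]|$ and $|E[Y|Z]|$ are at most $2/3$, and the law of each $Z_m$ is within $1/4$ of $P$ in total variation.*

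We work with $Q(W)=E\,\mathrm{Cov}(X,Y|W)^2$. By (1), $Q\le L$. If $|E[Y|Z]|\le2/3$ and $W$ is generated from $Z$, then $\mathrm{Var}(Y|W)\ge1/2$, so $L\le2Q$.

**Lemma A.2.** *There is an absolute constant $C_0$ such that $|Q_p(W)-Q_{p'}(W)|\le C_0\|p-p'\|_1$ for every channel from $Z$ to $W$.*

*Proof.* For a nonnegative $2\times2$ table $q$, let $\Phi(q)$ be its total mass times the squared covariance of the normalized table, with $\Phi(0)=0$. Then $Q(W)=\int\Phi(p(\cdot,\cdot,w))\,dw$, with densities taken against any dominating measure. The function $\Phi$ is smooth where the mass is positive, and homogeneous of degree one. Its gradient is therefore bounded by its maximum on the simplex, so $\Phi$ is Lipschitz. Finally, channels do not increase $L^1$ distance. ∎

*Proof of Proposition A.1.*

**Rates.** Choose $\lambda$ with $e(K^+,P')<\lambda<e(K^-,P)$. Let $T$ equal a blank symbol with probability $t$, and otherwise draw it from $P$. If $T$ is blank, draw $\zeta$ from $P'$. Otherwise set $\zeta=T$. Let $w^\pm$ be the output of $K^\pm$ on input $\zeta$. Then
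$$\mathcal I(\zeta;w^+|T)=t\,\mathcal I(P',K^+)<\lambda tH(P')=\lambda H(\zeta|T).$$
As $t\to0$, we have $H(\zeta)\to H(P)$ and
$$\mathcal I(T;w^-)=\mathcal I(\zeta;w^-)-t\,\mathcal I(P',K^-)\to\mathcal I(P,K^-)>\lambda H(P).$$
We can therefore fix $0<t\le1/8$ and constants with
$$\lambda H(\zeta)<R_1<\gamma_1<\mathcal I(T;w^-),\qquad \mathcal I(\zeta;w^+|T)<\gamma_2<R_2<\lambda H(\zeta|T).\tag{3}$$

**The code.** Put $n_1=\lceil e^{R_1M}\rceil$ and $n_2=\lceil e^{R_2M}\rceil$. Draw $n_1$ independent blocks. Block $i$ consists of:

- a template $\tau_i$, whose $M$ entries are independent copies of $T$;
- words $z_{i1},\dots,z_{in_2}$, obtained by filling the blanks of $\tau_i$ with independent draws from $P'$;
- independent uniform signs $u_i,v_{i1},\dots,v_{in_2}$.

For a fixed code, draw $(I,J)$ uniformly and set $Z=z_{IJ}$, $U=u_I$, $V=v_{IJ}$. Draw $X,Y$ according to
$$P(x,y|I,J)=\frac14\left[\Big(1+\frac{xU}2\Big)\Big(1+\frac{yU}2\Big)+\frac{xyV}4\right].$$
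These probabilities are nonnegative and sum to one. Given $(I,J)$, the means of $X$ and $Y$ are $U/2$, and the mean of $XY$ is $(1+V)/4$. Hence, for any $W$ generated from $Z$,
$$\mathrm{Cov}(X,Y|W)=\tfrac14\big(\mathrm{Var}(U|W)+E[V|W]\big).\tag{4}$$
We use $E$ for a fixed code, and $\mathbb E,\mathbb P$ when we also average over the code.

**Every subset leaves dependence.** Fix $S$. Let $\pi_{ij}$ be the posterior probability of $(i,j)$ given $Z_S$, and let $\pi_i=\sum_j\pi_{ij}$. Neither the posterior nor the law of $Z_S$ depends on the signs. We have
$$\mathrm{Var}(U|Z_S)=1-\Big(\sum_i\pi_iu_i\Big)^2,\qquad E[V|Z_S]=\sum_{i,j}\pi_{ij}v_{ij}.$$
Square (4) and average over the $v_{ij}$, which removes the cross term. Then apply Jensen's inequality over the $u_i$. Since $(1-q)^2+q\ge3/4$ for all $q$,
$$16\,\mathbb E\,Q(Z_S)\ge\mathbb E\Big[\Big(1-\sum_i\pi_i^2\Big)^2+\sum_{i,j}\pi_{ij}^2\Big]\ge\frac34-r_S,\tag{5}$$
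where $r_S=\mathbb E\big[\sum_i\pi_i^2-\sum_{i,j}\pi_{ij}^2\big]$. If $(I',J')$ is a fresh draw from the posterior, then $r_S=\mathbb P(I'=I,\ J'\ne J)$. We show that $r_S\to0$ uniformly in $S$. Let $n=\lfloor\lambda M\rfloor$, and let $\eta>0$ be small.

Suppose $|S|\le n$, and choose $S'\supseteq S$ of size $n$. Under $\mathbb P$, the entries of $Z_{S'}$ are independent copies of $\zeta$. So with probability $1-o(1)$, the string $Z_{S'}$ lies in a fixed typical set of size at most $e^{n(H(\zeta)+\eta)}$. For every code and every string $z$,
$$P(I'=I,\ Z_{S'}=z)=\sum_iP(I=i,\ Z_{S'}=z)\,\pi_i(z_S)\le1/n_1 .$$
Thus $r_S\le o(1)+e^{n(H(\zeta)+\eta)}/n_1$, which tends to zero by (3).

Suppose $|S|>n$, and choose $S'\subset S$ of size $n$. If $I'=I$ and $J'\ne J$, then another word in block $I$ agrees with $Z$ on $S'$. Given $I,J,\tau_I$ and $Z$, this has probability at most
$$n_2\prod_{m\in S'}P(\zeta=Z_m\mid T=\tau_{I,m}).$$
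By the law of large numbers, the product is at most $e^{-n(H(\zeta|T)-\eta)}$ with probability $1-o(1)$. So again $r_S\to0$ by (3). Both bounds are independent of $S$.

By (5), $\mathbb E\,Q(Z_S)\ge3/64-o(1)$. Replacing one block changes $p$ by at most $2/n_1$ in $L^1$, and so changes $Q(Z_S)$ by at most $2C_0/n_1$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb P\big(Q(Z_S)<\mathbb E\,Q(Z_S)-a\big)\le\exp\big(-a^2n_1/(2C_0^2)\big).$$
Take $a=10^{-3}$ and sum over the $2^M$ sets. Since $n_1$ grows exponentially, with probability $1-o(1)$ the code satisfies
$$\min_SQ(Z_S)\ge0.045 .\tag{6}$$

**The weak channel reveals $U$.** Let $W^\pm$ be the coordinatewise output of $K^\pm$ on $Z$. Write $k^\pm(\cdot|z)$, $k^\pm(\cdot|\tau)$ and $k^\pm(\cdot)$ for the density of $w^\pm$ given $\zeta$, given $T$, and unconditionally. Extend these to strings by taking products. The variables
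$$\iota_1=\log\frac{k^-(w^-|T)}{k^-(w^-)},\qquad\iota_2=\log\frac{k^+(w^+|\zeta)}{k^+(w^+|T)}$$
have means $\mathcal I(T;w^-)$ and $\mathcal I(\zeta;w^+|T)$. They are bounded above, because $T$ and $\zeta$ take finitely many values, and $e^{-\iota_1},e^{-\iota_2}$ have mean at most one. Chernoff bounds therefore apply to sums of independent copies.

We use threshold decoding (Shannon, 1957). Guess the first $i$ with $k^-(W^-|\tau_i)>e^{\gamma_1M}k^-(W^-)$, and guess arbitrarily if there is none. The true index fails this test with probability $e^{-\Omega(M)}$ by (3). Every other template is independent of $W^-$, so by Markov's inequality it passes with probability at most $e^{-\gamma_1M}$. The sign of the guessed block is an estimate of $U$, and so
$$\mathbb E\,\mathrm{Var}(U|W^-)\le4\big(e^{-\Omega(M)}+n_1e^{-\gamma_1M}\big)=e^{-\Omega(M)}.\tag{7}$$

**The strong channel hides $V$.** We use the standard truncation from channel resolvability (see Hayashi, 2006). By Jensen's inequality,
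$$E\big|E[V|W^+]\big|\le E\big|E[V|W^+,I]\big|=\frac1{n_1}\sum_i\int\Big|\frac1{n_2}\sum_jv_{ij}k^+(w|z_{ij})\Big|\,dw .$$
Split the inner sum according to whether $k^+(w|z_{ij})>e^{\gamma_2M}k^+(w|\tau_i)$. The expected contribution of the terms above this threshold is at most the probability that $M$ independent copies of $\iota_2$ sum to more than $\gamma_2M$. This is $e^{-\Omega(M)}$.

For the remaining terms, condition on $\tau_i$. The signs are independent and $\mathbb E[k^+(w|z_{ij})\mid\tau_i]=k^+(w|\tau_i)$. So their part of the inner average has second moment at most $e^{\gamma_2M}k^+(w|\tau_i)^2/n_2$. Taking square roots and integrating over $w$ gives
$$\mathbb E\big|E[V|W^+]\big|\le e^{-\Omega(M)}+\sqrt{e^{\gamma_2M}/n_2}=e^{-\Omega(M)}.\tag{8}$$

**Choosing the code.** The law of $Z_m$ is an average over $n_1$ independent blocks, with mean $(1-t)P+tP'$. By Hoeffding's inequality, all $M$ of these laws are within $1/5$ of $P$ with probability $1-o(1)$. By (7), (8) and Markov's inequality, we can fix a code that has this property, satisfies (6), and has
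$$E\,\mathrm{Var}(U|W^-)+E\big|E[V|W^+]\big|\le e^{-\Omega(M)}.\tag{9}$$
Let $W$ be as in property 2. Post-processing can only increase expected conditional variance and only decrease the expected absolute conditional mean. So (4) shows that $Q(W)\le E|\mathrm{Cov}(X,Y|W)|$ is at most the left side of (9), for all such $W$ at once.

It remains to make $p$ faithful. Mix it with the uniform law, giving the latter weight $e^{-M}$. The result has full support, and the conditional means of $X$ and $Y$ given $Z$ still lie in $[-1/2,1/2]$. For any DAG on finite alphabets of size at least two, Lebesgue almost every choice of conditional probability tables is faithful (Meek, 1995). So a further perturbation of size at most $e^{-M}$ makes $p$ faithful to a complete DAG and gives property 3. By Lemma A.2, these steps change each $Q$ by $O(e^{-M})$. Properties 1 and 2 now follow from $Q\le L\le2Q$. ∎

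### A.2. Proof of Theorem 4.1

On the inner cube, each coordinate is equivalent to a channel $K_s:z\mapsto sz+N$ with $s\in[s_0,1/s_0]$, where $s_0=\epsilon/(1-\epsilon)$. We place all these channels between two fixed ones. Write $\mathrm{BSC}(\beta)$ for the channel that flips a sign with probability $\beta$.

**The lower channel.** Let $\beta=P(N>s_0)<1/2$ and $K^-=\mathrm{BSC}(\beta)$. The sign of $sz+N$ differs from $z$ with probability $P(N>s)\le\beta$. Further random flips raise this probability to $\beta$, so $K^-\preceq K_s$. Let $P$ be uniform, and define $\rho>0$ by $e(K^-,P)=2\rho$.

**The upper channel.** Choose $b$ so that $P(|sz+N|\le b)\ge1-\rho$ for all $s$ in our range and $z=\pm1$. Let $G_z$ be the law of $sz+N$ conditioned on $[-b,b]$. Then the law of $sz+N$ equals $(1-\rho)G_z+\rho G'_z$ for some probability measure $G'_z$.

By symmetry, $G_1$ and $G_{-1}$ have the same normalizing constant. Hence $G_{-z}\le\Gamma G_z$, where $\Gamma=f(0)/f(b+1/s_0)$. Fix $0<\delta<1/2$ with $(1-\delta)/\delta\ge\Gamma$. Then
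$$G''_z=\frac{(1-\delta)G_z-\delta G_{-z}}{1-2\delta}$$
is a probability measure, and $G_z=(1-\delta)G''_z+\delta G''_{-z}$.

Let $K^+$ output $z$ together with a flag with probability $\rho$, and otherwise apply $\mathrm{BSC}(\delta)$. From a flagged output $z$, sample $G'_z$. From an unflagged output $z'$, sample $G''_{z'}$. This simulates $K_s$, so $K_s\preceq K^+$.

**Comparing efficiencies.** Let $P'=(1-q,q)$ and let $h$ be binary entropy. As $q\to0$,
$$e(K^+,P')=\rho+(1-\rho)\,\frac{h(\delta+q(1-2\delta))-h(\delta)}{h(q)}\to\rho,$$
because the numerator is $O(q)$ and $h(q)\ge q\log(1/q)$. So $e(K^+,P')<e(K^-,P)$ for small $q$, and Proposition A.1 applies. Its third property gives the variance bounds. ∎

### A.3. Proof of Proposition 4.2

For $z=\pm1$, the density of $sz+N$ is $\bar f_s(w)(1+z\theta_s(w))$, where
$$\bar f_s(w)=\frac{f(w-s)+f(w+s)}2,\qquad\theta_s(w)=\frac{f(w-s)-f(w+s)}{f(w-s)+f(w+s)} .$$
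Under $\bar f_s$, the variable $\theta_s$ is symmetric. It is not almost surely zero, since a density cannot be periodic. Its support contains $0$, since $\theta_s(w)\to0$ as $w\to\infty$. It thus has at least three support points, and the Gram matrix of $1,\theta_s,\theta_s^2$ is positive definite.

This matrix is continuous in $s$. Indeed, its entries are integrals of fixed Lipschitz functions of $(f(w-s),f(w+s))$, and translation is continuous in $L^1$. So its eigenvalues are at least some $\kappa>0$ for all $s\in[s_0,1/s_0]$.

For $\theta\in[-1,1]^M$ define
$$F_{xy}(\theta)=\sum_zp(x,y,z)\prod_m(1+z_m\theta_m),\quad F=\sum_{x,y}F_{xy},\quad D=4(F_{++}F_{--}-F_{+-}F_{-+}).$$
Put $s_m=\psi_m/(1-\psi_m)$ and $\theta_m=\theta_{s_m}(w_m)$. Let $\bar E$ be expectation under $\prod_m\bar f_{s_m}$. Relative to this product law the observation has density $F\le2^M$, and the conditional covariance is $D/F^2$. Therefore
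$$L(\tilde Z_\psi)\ge Q(\tilde Z_\psi)=\bar E[D^2/F^3]\ge8^{-M}\bar E[D^2].$$
The polynomial $D$ has degree at most two in each $\theta_m$. The Gram matrix of these monomials is the tensor product of the matrices above, so $\bar E[D^2]\ge\kappa^MD(0)^2$. Finally,
$$D(0)^2=\mathrm{Cov}(X,Y)^2=\mathrm{Var}(Y)\,L(Z_\emptyset)\ge\mathrm{Var}(Y)\,\Delta(p).\qquad∎$$

### A.4. Proof of Theorem 4.3

For an erasure channel, the set $S$ of revealed coordinates is independent of the data. The conditional law of $(X,Y)$ given $W$ is its conditional law given $Z_S$. Thus
$$L(W)=\sum_S\lambda^{|S|}(1-\lambda)^{M-|S|}L(Z_S)\ge\Delta(p).$$

For the second part we apply Proposition A.1 with $K^-=K^+=K$. It suffices to show that a channel whose efficiency does not depend on $P$ is an erasure channel. So suppose $\mathcal I(P,K)=\lambda H(P)$ for all $P$.

Let $P_0$ be uniform, and let $\zeta\sim P_0$ have output $w$. Take $g:\mathcal A\to\mathbb R$ with $Eg(\zeta)=0$, and set $G=E[g(\zeta)|w]$. For small $|t|$ let $P_t=(1+tg)P_0$. Write $P_tK$ for the output law, and $K_z$ for the output law on input $z$. Then
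$$\mathcal I(P_t,K)=\sum_zP_t(z)\,\mathrm{KL}(K_z\|P_0K)-\mathrm{KL}(P_tK\|P_0K),$$
$$H(P_t)=\log|\mathcal A|-\mathrm{KL}(P_t\|P_0).$$
It follows that
$$\mathrm{KL}(P_tK\|P_0K)-\lambda\,\mathrm{KL}(P_t\|P_0)=E\,\ell(tG)-\lambda E\,\ell(tg(\zeta))$$
is affine in $t$, where
$$\ell(x)=(1+x)\log(1+x)=x+\sum_{k\ge2}\frac{(-x)^k}{k(k-1)}.$$
Comparing coefficients gives $EG^k=\lambda Eg(\zeta)^k$ for all $k\ge2$. This also holds for $k=1$, since both sides vanish.

Bounded variables are determined by their moments. So the law of $G$ is the mixture of the law of $g(\zeta)$, with weight $\lambda$, and the point mass at $0$. Now $G$ is the inner product of $g$ with the posterior vector, and $g$ was an arbitrary vector summing to zero. By the Cramér–Wold theorem, the posterior equals $P_0$ with probability $1-\lambda$ and is a point mass otherwise. ∎

### A.5. Proof of Theorem 5.1

We absorb $\sigma$ into the noise, so that we observe $Z+N$ with $N\sim f$. We want $X$ and $Y$ to be independent given $Z+N=w$, each with mean $\cos(\omega w)/3$. For this we need a density $g$ such that $g$, $g\cos\omega w$ and $g\cos2\omega w$ are all convolutions with $f$. We arrange this by including modulated copies of $f$ as convolution factors of $g$. One further, very wide factor keeps the probabilities positive.

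**A wide density.** For $0<\gamma<1$ let $\phi_0(z)=\frac\gamma2e^{-\gamma|z|}$ and
$$\phi=\gamma\sum_{k\ge0}(1-\gamma)^k\,\phi_0*f^{*k}.$$
This is a positive density. It satisfies $f*\phi\le\phi/(1-\gamma)$ and $\phi(z-u)\ge e^{-\gamma|u|}\phi(z)$. Using $|r-1|=(r-1)+2(1-r)_+$, we get
$$\sup_z\int\left|\frac{\phi(z-u)}{\phi(z)}-1\right|f(u)\,du\le\frac{\gamma}{1-\gamma}+2E\big[1-e^{-\gamma|N|}\big]=o(1).\tag{10}$$
In this proof $o(1)$ refers to $\gamma\to0$ and is uniform in $z$. For each fixed $\xi\ne0$ we also have
$$\left|\int e^{i\xi z}\phi(z)\,dz\right|\le\frac{\gamma^2}{\gamma^2+\xi^2}=o(1).\tag{11}$$

**Modulated noise.** The characteristic function of $f$ is continuous, equals $1$ at zero, and vanishes at infinity. So we can choose $\omega>0$ such that the numbers $\chi_j=Ee^{ij\omega N}$ satisfy $|\chi_1|^2=7/8$. Apply $1-\cos2x\le4(1-\cos x)$ to $\omega$ times the difference of two independent copies of $N$. This gives $|\chi_2|^2\ge1/2$.

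For $|j|\le2$ put $\nu_j(u)=e^{ij\omega u}f(u)/\chi_j$. Then $\int\nu_j=1$ and $|\nu_j|\le\sqrt2f$. By (10), convolution with $\nu_j$ maps a function of the form $(1+o(1))\phi$ to another of that form. Define
$$g=\phi*\nu_{-2}*\nu_{-1}*\nu_0*\nu_1*\nu_2 .$$
For $k=0,1,2$, let $g_k$ be the same convolution with $\nu_{-k}$ omitted, and set
$$h_k(z)=\frac{e^{ik\omega z}g_k(z)}{\chi_{-k}}=\left(\frac{e^{ik\omega z}}{\chi_{-k}}+o(1)\right)\phi(z).\tag{12}$$
Complex conjugation permutes the factors of $g$ and of $h_0$, so both are real. Both integrate to one, and both are positive for small $\gamma$. Directly from the definitions,
$$(f*h_k)(w)=e^{ik\omega w}(\nu_{-k}*g_k)(w)=e^{ik\omega w}g(w).\tag{13}$$

**The model.** Define
$$p(x,y,z)=\frac14\left[h_0(z)+\frac{x+y}3\,\mathrm{Re}\,h_1(z)+\frac{xy}{18}\big(h_0(z)+\mathrm{Re}\,h_2(z)\big)\right].$$
By (12), the bracket is at least $\phi(z)$ times
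$$1-\tfrac23\sqrt{8/7}-\tfrac{1+\sqrt2}{18}-o(1),$$
which exceeds $0.15$ for small $\gamma$. So $p$ is a positive probability density, and $Z$ has density $h_0$. By (13), the density of $(X,Y,Z+N)$ is exactly
$$\frac{g(w)}4\Big(1+\frac x3\cos\omega w\Big)\Big(1+\frac y3\cos\omega w\Big).$$
Thus $X\perp Y\mid Z+N$.

By (11) and (12), $EX=EY\to0$ and $E[XY]\to1/18$. Also
$$E\big[E[X|Z]\,E[Y|Z]\big]=\int\frac{(\mathrm{Re}\,h_1)^2}{9h_0}\to\frac1{18|\chi_1|^2}=\frac4{63}.$$
Hence $\mathrm{Cov}(X,Y)\to1/18$ and $E\,\mathrm{Cov}(X,Y|Z)\to-1/126$. Fixing a small $\gamma$ gives the stated bounds.

**Faithfulness.** The two bounds exclude $X\perp Y$ and $X\perp Y\mid Z$. The conditional means $E[X|Z+N]$ and $E[X|Y,Z+N]$ both equal $\cos(\omega(Z+N))/3$, whose law has infinite support. If $X\perp Z$, the first would be constant. If $X\perp Z\mid Y$, the second would take at most two values. The same holds with $X$ and $Y$ exchanged. Any independence among sets of the three variables implies one of these six, so there is none.

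**Tails.** Suppose $f$ is regular and subexponential. We use the argument of Kesten's bound (see Foss et al., 2013). Let $d_k=\phi_0*f^{*k}$ and $c_k=\sup d_k/f$. A regular long-tailed density decays more slowly than any exponential, so $c_0<\infty$. For any $R$,
$$d_{k+1}(x)\le\sup_{|y|\le R}f(x-y)+c_k\int_{|y|>R}f(y)f(x-y)\,dy .$$
By monotonicity, $f(x-y)/f(x)\to1$ uniformly for $|y|\le R$ as $|x|\to\infty$. The integral divided by $f(x)$ therefore tends to $2-P(|N|\le R)$. Choose $R$ so that this limit is below $1+\gamma$.

There is then an $x_0$, independent of $k$, such that $d_{k+1}/f\le2+(1+\gamma)c_k$ for $|x|\ge x_0$. For $|x|<x_0$ we have $d_{k+1}/f\le f(0)/f(x_0)$. Thus $c_k=O((1+\gamma)^k)$. Since $(1-\gamma)(1+\gamma)<1$, we get $\phi=O(f)$, and so $h_0=O(f)$. ∎

### A.6. Proof of Theorem 5.2

We follow the idea of Amin and Wilson that a very large observation leaves the posterior close to the prior. We apply it to one coordinate at a time, which is why marginal tails suffice.

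Coordinates with $\psi_m=0$ are independent noise and can be dropped. By induction and rescaling, it is enough to prove the following. Let $Z$ be real with $P(z\le Z\le z+1)=o(f(z))$, and let $N\sim f$ be independent of $(X,Y,Z,W)$. If $X\perp Y\mid(Z+N,W)$, then $X\perp Y\mid W$.

Put $r_a(z)=f(a-z)/f(a)$. As $a\to\infty$, we have $r_a\to1$ uniformly on bounded sets. The constant $C_1=\sup_{x,|t|\le1}f(x+t)/f(x)$ is finite, and $f(a-z)\le C_1\int_{z-1}^zf(a-y)\,dy$. By Fubini's theorem,
$$E\big[r_a(Z)\mathbf 1_{|Z|>R}\big]\le C_1\sup_{|y|\ge R-1}\frac{P(y\le Z\le y+1)}{f(y)}\cdot\frac{(f*f)(a)}{f(a)} .$$
Letting $a\to\infty$ and then $R\to\infty$ shows that $E|r_a(Z)-1|\to0$.

Let $A$ be a bounded function of $X$ and $B$ a bounded function of $Y$. For a bounded function $\xi$ of $(X,Y)$, set $m_a(\xi)=E[\xi\,r_a(Z)|W]$. By Bayes' rule,
$$E[\xi\mid Z+N=a,\ W]=m_a(\xi)/m_a(1).$$
Since $f>0$, the law of $(Z+N,W)$ is equivalent to the product of Lebesgue measure and the law of $W$. So for almost every $a$, conditional independence gives
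$$m_a(AB)\,m_a(1)=m_a(A)\,m_a(B)\quad\text{almost surely}.$$
Let $a\to\infty$ along a sequence of such values. Each $m_a(\xi)$ converges in $L^1$, and so in probability, to $E[\xi|W]$. Hence $E[AB|W]=E[A|W]\,E[B|W]$. ∎

### A.7. Laplace noise and the noise used by DAT

*Proof of Example 5.3.* After rescaling, the added noise has density $f(x)=e^{-|x|}/2$. Convolution with $f$ inverts the operator $h\mapsto h-h''$. In particular, $g=f*\mu$ is positive and twice continuously differentiable.

Let $a$ be a nonzero smooth function supported in a compact interval on which $\mu>0$. Put $\alpha_k=ga^k-(ga^k)''$ for $k=1,2$. These functions are continuous and supported in the same interval, and $f*\alpha_k=ga^k$. For small $t>0$,
$$p(x,y,z)=\tfrac14\big[\mu(z)+t(x+y)\alpha_1(z)+t^2xy\,\alpha_2(z)\big]$$
is a probability density with $Z\sim\mu$. Its convolution with $f$ is $g\,(1+txa)(1+tya)/4$. Hence $X\perp Y\mid Z+N$, and $\mathrm{Cov}(X,Y)=t^2\,\mathrm{Var}\,a(Z+N)>0$.

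Let $\xi=E[X|Z]=E[Y|Z]$. Then $E[\xi|Z+N]=t\,a(Z+N)$, so $\xi$ is not constant. Moreover
$$E\,\mathrm{Cov}(X,Y|Z)=E\big[E[\xi|Z+N]^2\big]-E[\xi^2]=-E\,\mathrm{Var}(\xi|Z+N).$$
This is negative, because every posterior of $Z$ is equivalent to its prior. The law of $a(Z+N)$ has infinite support, so faithfulness follows as in Appendix A.5. ∎

Finally we check that the noise in DAT's experiments is regular and subexponential. With $\kappa=1/1.1$, its density is $e^{-2|x|}$ for $|x|\le1/2$ and $\kappa|2x|^{\kappa-1}e^{-|2x|^\kappa}$ otherwise. This is regular and long-tailed. By symmetry of the convolution integral,
$$\frac{(f*f)(x)}{f(x)}=2\int_{-\infty}^{x/2}f(u)\,\frac{f(x-u)}{f(x)}\,du .$$
Let $x>1$. For $u\le0$ the ratio inside the integral is at most $1$. For $0\le u\le x/2$ it is at most $2\exp\big((2^\kappa-1)(2u)^\kappa\big)$, because $x^\kappa-(x-u)^\kappa$ is nonincreasing in $x$. Since $2^\kappa-1<1$, this bound is integrable against $f$. Dominated convergence gives the limit $2$. For Student densities the ratio is bounded and the same argument applies.
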